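# STRONGLY REGULAR TRAJECTORIES OF SEMIDEFINITE COMPLEMENTARITY PROBLEMS ARE SMOOTHER THAN LIPSCHITZ, UNIFORMLY IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational inequality depending on $t\in[0,1]$, with data having Lipschitz continuous derivatives, is considered over a product of linear spaces, orthants, second-order cones, and semidefinite cones. It is shown that a uniformly strongly regular solution trajectory with condition number $\kappa$ has $1+c_0/\kappa$ derivatives in $L^2$. Here $c_0>0$ is universal, and the bound does not depend on the dimension. Neither monotonicity nor strict complementarity is assumed. As a consequence, an adaptive Euler–Newton method with $N$ steps has error $O(N^{-1-c_0/\kappa})$ in the uniform norm, again independently of the dimension. For large $\kappa$, the order $1/\kappa$ of this dimension-free gain is optimal. For general convex sets there is no gain in Sobolev smoothness, even in the plane. The main tool is a dimension-free inequality for the square root of a matrix function.

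**Key words.** variational inequality, strong regularity, semidefinite programming, fractional Sobolev space, Euler–Newton continuation

**AMS subject classifications.** Primary, 49J53; Secondary, 46E35, 65H20, 90C22, 90C31

## 1. Introduction

Consider the problem of following, as $t$ runs through $[0,1]$, a solution $\bar u(t)$ of the variational inequality

$$f(t,u)+N_C(u)\ni 0, \tag{1.1}$$

where $N_C$ is the normal cone mapping of a closed convex set $C$. Robinson's strong regularity [18] makes such a trajectory Lipschitz continuous. Dontchev, Krastanov, Rockafellar, and Veliov [7] proved that strong regularity is uniform along the trajectory, and that Euler–Newton continuation with step $h$ has error $O(h^4)$ at the grid points. Between the grid points their estimate falls to $O(h)$, because no smoothness beyond Lipschitz continuity is available.

A few corners in a trajectory can be resolved by refining the grid. In a large problem, however, constraints may switch and ranks may change within every step of any affordable grid. The question is then whether strong regularity provides any additional smoothness that survives as the dimension grows. We show that it does for the constraints of nonlinear, second-order cone, and semidefinite programming, and we find the order of the gain.

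Let $\mathbb S^p$ be the space of real symmetric $p\times p$ matrices with the trace scalar product. Let $\mathcal J\subset\mathbb S^p$ be a subspace that contains the identity and the square of each of its elements. Except in Example 6.2, we take

$$\mathbb E=\mathbb R^m\times\mathcal J,\qquad C=\mathbb R^m\times\{U\in\mathcal J\mid U\succeq0\}. \tag{1.2}$$

Diagonal matrices give the orthant, and $\mathcal J=\mathbb S^p$ gives the semidefinite cone. The second-order cone is obtained through the isometry $(x_0,x)\mapsto p^{-1/2}(x_0I+\sum_i x_iE_i)$, where the $E_i$ are anticommuting symmetric matrices with $E_i^2=I$. Block diagonal matrices give products of these cones. Thus (1.1) includes the Karush–Kuhn–Tucker systems of nonconvex programs with such constraints. For the meaning of strong regularity in semidefinite programming see [21].

We fix a solution trajectory $\bar u$ with Lipschitz constant $L$ and put

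$$\bar w(t)=f(t,\bar u(t)),\qquad A(t)=\nabla_uf(t,\bar u(t)),$$

$$G_t(u)=\bar w(t)+A(t)(u-\bar u(t))+N_C(u).$$

The standing assumptions involve positive constants $a,b,\lambda,K$.

**(A1)** The function $f$, with values in $\mathbb E$, is differentiable on an open convex set containing all $(t,u)$ with $t\in[0,1]$ and $u\in\mathbb B_a(\bar u(t))$. On that set its derivative has operator norm at most $K$ and Lipschitz constant $K$.

**(A2)** For each $t\in[0,1]$, the mapping $\mathbb B_b(0)\ni y\mapsto G_t^{-1}(y)\cap\mathbb B_a(\bar u(t))$ is a function with Lipschitz constant $\lambda$.

Condition (A2) is the uniform strong regularity furnished by [7, Theorem 3.2]. A *condition number* is any $\kappa\ge1$ such that $\lambda\|A(t)\|_{\rm op}\le\kappa$ for all $t$.

Our main result (Theorem 4.2) is that, under (1.2), (A1), and (A2), there is a universal $c_0>0$ for which

$$\int_0^1\!\!\int_0^1\frac{|\bar u'(t)-\bar u'(\tau)|^2}{|t-\tau|^{1+2\sigma}}\,dt\,d\tau\le M,\qquad \sigma=\frac{c_0}{\kappa}, \tag{1.3}$$

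where $M$ depends only on $\lambda,\kappa,K,L$. In section 5 we add a bisection test to the method of [7] and obtain uniform error $O(\varepsilon)$ from $O(\varepsilon^{-1/(1+\sigma)})$ linearized variational inequalities. The constants do not depend on the dimension, and no switching time has to be located.

Section 6 shows that for large $\kappa$ both conclusions fail when $\sigma$ exceeds a larger universal multiple of $1/\kappa$. It also shows that (1.3) can fail for every $\sigma>0$ when $C$ is a general convex set in the plane.

Earlier tracking results for generalized equations concern errors at grid points; see [22, 7, 5, 19]. The path-following method for semidefinite programs in [1] works under conditions that make the trajectory smooth. Parametric quadratic programs can have exponentially many corners [8, 11], so counting corners gives no dimension-free estimate. Approximate regularization paths with $O(\varepsilon^{-1/2})$ pieces and error $\varepsilon$ in the objective are constructed in [11, 15]. Under strong convexity this corresponds to first order in the solution. We know of no published dimension-free estimate beyond first order under strong regularity alone.

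The proof is an absorption argument in the spirit of Meyers's theorem for elliptic equations [12]. An increment of a complementary pair of matrices satisfies the linearized complementarity condition up to an error that is *exactly quadratic in the increments of their square roots*. In section 3 we estimate the sum of these quadratic terms over all time scales. The sum enters a fractional derivative of order $1+\sigma$ with a factor $\sigma$, and strong regularity absorbs it when $\sigma\kappa$ is small.

The estimate in section 3 is a fractional, matrix-valued counterpart of the square root inequality of Lions and Villani [10]; see also [13]. For scalar functions, Bourdaud and Meyer [4] and Oswald [16] proved that the absolute value preserves $H^s$ for $1<s<3/2$. Corollary 4.3 gives a dimension-free matrix version for $s$ near $1$.

We do not determine the best value of $c_0$, and the value given by our proof is small. An individual problem of fixed size may admit a better asymptotic rate than the one obtained here.

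## 2. Background on complementary pairs

The letter $c$ denotes universal constants, and $M$ denotes constants depending only on $a,b,\lambda,\kappa,K,L$. Both may change from line to line.

Euclidean and Frobenius norms are written $|\cdot|$. We use the Schatten norm $|X|_4=|X^TX|^{1/2}$ and put $\operatorname{abs}X=(X^TX)^{1/2}$. For symmetric $Z$, let $Z_\pm=(\operatorname{abs}Z\pm Z)/2$. Recall that $\operatorname{tr}XY\ge0$ for $X,Y\succeq0$, and hence $0\preceq X\preceq Y$ implies $|X|\le|Y|$.

We need three facts about square roots. First, for $U,U_1\succeq0$,

$$\big|\sqrt{U_1}-\sqrt U\big|_4^2\le|U_1-U|. \tag{2.1}$$

This follows by the argument of Powers and Størmer [17]. With $X=\sqrt{U_1}-\sqrt U$ and $S=\sqrt{U_1}+\sqrt U$ we have $S\succeq\pm X$ and $U_1-U=(SX+XS)/2$. In an eigenbasis of $X$ this gives $|(U_1-U)_{ii}|\ge X_{ii}^2$.

Second, by a theorem of Davies [6], matrices of any common size satisfy

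$$|\operatorname{abs}S_1-\operatorname{abs}S_2|_4\le c\,|S_1-S_2|_4. \tag{2.2}$$

The rectangular case follows from the symmetric one by passing to $\begin{pmatrix}0&S^T\\ S&0\end{pmatrix}$.

Third, for symmetric $P$ and $X$,

$$(1-\tau)P^2+\tau(P+X)^2=(P+\tau X)^2+\tau(1-\tau)X^2. \tag{2.3}$$

The space $\mathcal J$ contains $XY+YX$ whenever it contains $X$ and $Y$. It therefore contains all functions of each of its elements. In particular, the projection $\Pi$ onto $C$ leaves the free component (the one in $\mathbb R^m$) unchanged and sends the matrix component $Z$ to $Z_+$.

Call $(u,w)\in\mathbb E\times\mathbb E$ a *complementary pair* if $-w\in N_C(u)$. We denote matrix components by the corresponding capital letters. Complementarity means that the free component of $w$ vanishes and

$$U\succeq0,\qquad W\succeq0,\qquad UW=0.$$

Fix such a pair. Choose an orthonormal basis of $\mathbb R^p$ in which $P=\sqrt U=\operatorname{diag}(p_i)$ and $Q=\sqrt W=\operatorname{diag}(q_i)$, so that $p_iq_i=0$. With the convention $0/0=0$, put

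$$\Omega_{ij}=\frac{p_i^2+p_j^2}{p_i^2+p_j^2+q_i^2+q_j^2}\in[0,1],\qquad \Theta_{ij}=\frac{p_iq_j}{p_i^2+q_j^2}\in[0,\tfrac12].$$

Let $V$ act as the identity on the free component and as the entrywise product $H\mapsto\Omega\circ H$ on the matrix component. By the Daleckii–Krein formula [2, Chapter V], $\Pi$ is differentiable at $u-w-\epsilon(0,I)$ for small $\epsilon>0$, and its derivative there tends to $V$ as $\epsilon\downarrow0$. Thus $V$ is a self-adjoint operator on $\mathbb E$ with spectrum in $[0,1]$.

The *defect* at $(u,w)$ is the linear mapping

$$R(v,r)=v-V(v-r)=(I-V)v+Vr.$$

**Lemma 2.1.** *Let $(u_1,w_1)$ be another complementary pair, and let $X=\sqrt{U_1}-P$ and $Y=\sqrt{W_1}-Q$. Then $R(u_1-u,w_1-w)$ has zero free component, and its matrix component is*

$$(1-\Omega)\circ X^2+\Omega\circ Y^2-\Theta\circ(XY)-\big(\Theta\circ(XY)\big)^T, \tag{2.4}$$

*where $1$ is the matrix of ones. Moreover, suppose that a curve of complementary pairs, defined on an open interval, passes through $(u,w)$ and has derivative $(u',w')$ there. Then $R(u',w')=0$.*

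*Proof.* The statements about free components are immediate. We have

$$(U_1-U)_{ij}=(p_i+p_j)X_{ij}+(X^2)_{ij},\qquad (W_1-W)_{ij}=(q_i+q_j)Y_{ij}+(Y^2)_{ij}.$$

Also $(P+X)(Q+Y)=0$, so that $p_iY_{ij}+q_jX_{ij}=-(XY)_{ij}$.

Consider the contribution of the linear terms to entry $(i,j)$ of the defect. Up to exchanging $i$ and $j$, there are three cases.

1. If $p_i=p_j=0$, then $\Omega_{ij}=0$ and the contribution vanishes.
2. If $q_i=q_j=0$ and $p_i+p_j>0$, then $\Omega_{ij}=1$ and it vanishes again.
3. If $p_i,q_j>0$, it equals
$$\frac{q_j^2p_iX_{ij}+p_i^2q_jY_{ij}}{p_i^2+q_j^2}=-\Theta_{ij}(XY)_{ij}.$$

In the first two cases $\Theta_{ij}=\Theta_{ji}=0$, and in the third $\Theta_{ji}=0$. This proves (2.4).

For a curve, positivity on both sides of the given time forces $U'_{ij}=0$ in the first case and $W'_{ij}=0$ in the second. In the third, differentiating $UW=0$ gives $q_j^2U'_{ij}+p_i^2W'_{ij}=0$. ∎

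Multiplying $f$ by $\lambda/\kappa$ does not change the solutions. After this normalization, $\|A(t)\|_{\rm op}\le1$ and the Lipschitz constant in (A2) is $\kappa$. The next lemma is a quantitative form of the familiar nonsingularity of limiting Jacobians at a strongly regular point.

**Lemma 2.2.** *With this normalization, the defect at $(\bar u(t),\bar w(t))$ satisfies*

$$|v|+|r|\le6\kappa|R(v,r)|+3\kappa|r-A(t)v|\qquad\text{for all }v,r\in\mathbb E. \tag{2.5}$$

*Proof.* Omit the argument $t$. For every $\zeta\in\mathbb E$, the point

$$y(\zeta)=\bar w+A(\Pi(\zeta)-\bar u)+\zeta-\Pi(\zeta)$$

belongs to $G_t(\Pi(\zeta))$. Hence (A2) gives $|\Pi(\zeta_1)-\Pi(\zeta)|\le\kappa|y(\zeta_1)-y(\zeta)|$ for $\zeta,\zeta_1$ near $\bar u-\bar w$. Differentiate at $\bar u-\bar w-\epsilon(0,I)$ and let $\epsilon\downarrow0$. We obtain

$$|VH|\le\kappa|AVH+H-VH|\qquad\text{for all }H\in\mathbb E.$$

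Take $H=v-r$ and $e=R(v,r)$. Then $VH=v-e$ and $VH-H=r-e$. Therefore

$$|v|\le(1+2\kappa)|e|+\kappa|r-Av|.$$

Since $|r|\le|v|+|r-Av|$ and $\kappa\ge1$, (2.5) follows. ∎

## 3. Square roots of matrix functions

From now on $s=1+\sigma$ and $0\le\sigma\le1/4$. Universal constants do not depend on $s$. We write $\|\cdot\|$ for the $L^2(\mathbb R)$ norm and use the unitary Fourier transform.

A function $g$ on $\mathbb R$ is *admissible* if it is Lipschitz continuous and $g'$ has compact support. For such a function put

$$\|g\|_s^2=\int|\xi|^{2\sigma}|\widehat{g'}(\xi)|^2d\xi\in[0,\infty].$$

With $\Delta_h^2g(t)=g(t+2h)-2g(t+h)+g(t)$, Plancherel's theorem gives

$$\int\|\Delta_h^2g\|^2\,|h|^{-1-2s}dh\le c\|g\|_s^2. \tag{3.1}$$

Let $d\nu(h)=|h|^{-1-s}dh$ on $\mathbb R$.

**Theorem 3.1.** *Let $U:\mathbb R\to\mathbb S^p$ be admissible and positive semidefinite. Put $P=\sqrt U$ and $X_h(t)=P(t+h)-P(t)$. Then, with $c$ independent of $p$ and of $s\in[1,5/4]$,*

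$$\mathcal E(U):=\iint\frac{|X_h(t)|_4^4}{|h|^{1+2s}}\,dt\,dh\le c\|U\|_s^2 \tag{3.2}$$

*and*

$$\Big\|\int X_h^2\,d\nu(h)\Big\|\le c\|U\|_s. \tag{3.3}$$

*Proof.* The square of the left side of (3.3) is the integral of the nonnegative function $\operatorname{tr}(X_h^2X_k^2)$ against $d\nu(h)\,d\nu(k)\,dt$. Mollifying $U$ and adding $\epsilon I$ does not increase $\|U\|_s$. By Fatou's lemma we may therefore assume that $U$ is smooth and uniformly positive definite.

Then $P$ is admissible, and

$$\phi(h):=\int|X_h(t)|_4^4\,dt=\|X_h^2\|^2=O\big(\min\{h^4,|h|\}\big).$$

Hence $\mathcal E(U)$ and $\int\phi^{1/2}d\nu$ are finite. By Minkowski's inequality, so are all the quantities absorbed below.

*Step 1: proof of (3.2).* Consider first a segment $U_\tau=(1-\tau)U_0+\tau U_1$ of positive semidefinite matrices, and let $X=\sqrt{U_1}-\sqrt{U_0}$. By (2.3),

$$\sqrt{U_\tau}=\operatorname{abs}\begin{pmatrix}\sqrt{U_0}+\tau X\\ \sqrt{\tau(1-\tau)}\,X\end{pmatrix}.$$

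Thus (2.2) gives

$$\big|\sqrt{U_\tau}-\sqrt{U_{\tau'}}\big|_4\le c\,|\omega(\tau)-\omega(\tau')|\,|X|_4,\qquad \omega(\tau)=\big(\tau,\sqrt{\tau(1-\tau)}\big).$$

Let $n$ be even. Since $|\omega'(\tau)|\le(2\tau)^{-1/2}$ on $(0,1/2]$, the increment of $\omega$ over $[(i-1)/n,i/n]$ is at most $\sqrt{2/(ni)}$ for $i\le n/2$. By symmetry about $1/2$,

$$\sum_{i=1}^n\Big|\sqrt{U_{i/n}}-\sqrt{U_{(i-1)/n}}\Big|_4^4\le c\,n^{-2}|X|_4^4. \tag{3.4}$$

Apply this with $U_0=U(t)$ and $U_1=U(t+nh)$. Each difference $U(t+ih)-U_{i/n}$ is a linear combination of the $\Delta_h^2U(t+jh)$, $0\le j\le n-2$, with coefficients bounded in terms of $n$. Use (2.1) to replace $\sqrt{U_{i/n}}$ in (3.4) by $P(t+ih)$, and integrate in $t$. This yields

$$n\phi(h)\le c\,n^{-2}\phi(nh)+c(n)\|\Delta_h^2U\|^2,$$

where the first constant does not depend on $n$. Integration against $|h|^{-1-2s}dh$ and (3.1) give

$$\mathcal E(U)\le c\,n^{2s-3}\mathcal E(U)+c(n)\|U\|_s^2.$$

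Since $2s-3\le-1/2$, a universal choice of $n$ proves (3.2).

*Step 2: passage to second differences.* Put

$$Z_h=\Delta_h^2P=X_{2h}-2X_h,\qquad \Gamma=\int Z_h^2\,d\nu(h).$$

Fix $t$ and $x\in\mathbb R^p$. The $L^2(\nu)$ norm of $h\mapsto X_{2h}x$ is $2^{s/2}$ times that of $h\mapsto X_hx$. The triangle inequality therefore gives

$$\int X_h^2\,d\nu(h)\preceq(2-2^{s/2})^{-2}\,\Gamma.$$

It suffices to prove $\|\Gamma\|\le c\|U\|_s$.

We record two consequences of Step 1:

$$\int\frac{\|Z_h^2\|^2}{|h|^{1+2s}}\,dh\le c\|U\|_s^2,\qquad \iint\frac{\operatorname{tr}(Z_h^2U)}{|h|^{1+2s}}\,dt\,dh\le c\|U\|_s^2. \tag{3.5}$$

The first follows from $|Z_h|_4\le|X_{2h}|_4+2|X_h|_4$. For the second, observe that

$$PZ_h+Z_hP=\Delta_h^2U-X_{2h}^2+2X_h^2.$$

Since $\operatorname{tr}(PZ_hPZ_h)\ge0$, we have $2\operatorname{tr}(Z_h^2U)\le|PZ_h+Z_hP|^2$. Now use (3.1) and (3.2).

*Step 3: the contribution of larger scales.* With $\langle\cdot,\cdot\rangle$ denoting the $L^2$ scalar product,

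$$\|\Gamma\|^2=2\int\Big\langle Z_h^2,\ \int_{|k|>|h|}Z_k^2\,d\nu(k)\Big\rangle d\nu(h). \tag{3.6}$$

The Cauchy–Schwarz inequality gives $Z_k(t)^2\preceq4[U(t+2k)+2U(t+k)+U(t)]$. For $y>0$ define

$$T_y(t)=\int_{|k|>y}[U(t+k)-U(t)]\,d\nu(k).$$

Then

$$\int_{|k|>y}Z_k^2\,d\nu(k)\preceq2^{s+2}T_{2y}+8T_y+32y^{-s}U. \tag{3.7}$$

Write $\hat U=\widehat{U'}/(i\xi)$ and $\theta(x)=\int_{|k|>x}(1-\cos k)\,d\nu(k)$. Then $\hat T_y=-\theta(y|\xi|)|\xi|^s\hat U$. Moreover, $\theta(0)\le c$, $\theta(0)-\theta(x)\le cx^{2-s}$, and $\theta(x)\le cx^{-s}$. Consequently

$$|\theta(x)-\theta(0)e^{-x}|+|\theta(2x)-\theta(0)e^{-x}|\le c\min\{x^{3/4},x^{-1}\}.$$

Let $\mathcal P_y$ be convolution with the Poisson kernel $y/(\pi(y^2+t^2))$, whose multiplier is $e^{-y|\xi|}$. Define $F$ by $\hat F=-(2^{s+2}+8)\theta(0)|\xi|^s\hat U$. Plancherel's theorem now gives

$$2^{s+2}T_{2y}+8T_y=\mathcal P_yF+E_y,\qquad \|F\|^2+\int_0^\infty\|E_y\|^2\frac{dy}{y}\le c\|U\|_s^2. \tag{3.8}$$

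Insert (3.7) and (3.8) into (3.6), which is legitimate because $Z_h^2\succeq0$. The term containing $E_{|h|}$ is estimated by Cauchy–Schwarz and the first bound in (3.5). The term containing $U$ is estimated by the second bound. We obtain

$$\|\Gamma\|^2\le2\langle B,F\rangle+c\|U\|_s^2,\qquad B=\int\mathcal P_{|h|}(Z_h^2)\,d\nu(h). \tag{3.9}$$

*Step 4: the estimate of $B$.* We follow the usual proof of the dual Doob inequality in $L^2$; compare [9]. For $|h|\le|k|$, the kernel of $\mathcal P_{|h|}\mathcal P_{|k|}=\mathcal P_{|h|+|k|}$ is at most twice the kernel of $\mathcal P_{|k|}$. By positivity,

$$\|B\|^2=2\iint_{|h|<|k|}\big\langle Z_h^2,\mathcal P_{|h|+|k|}(Z_k^2)\big\rangle\,d\nu(h)\,d\nu(k)\le4\langle\Gamma,B\rangle.$$

Thus $\|B\|\le4\|\Gamma\|$, and (3.9) becomes

$$\|\Gamma\|^2\le c\|\Gamma\|\,\|U\|_s+c\|U\|_s^2.$$

Hence $\|\Gamma\|\le c\|U\|_s$. ∎

## 4. Smoothness of solution trajectories

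We do not know in advance that $\|\bar u\|_s$ is finite, so we use a truncated fractional derivative. Let $\mathsf m_hg(t)$ be the mean of $g$ over $[t-h,t+h]$. For $0<\sigma\le1/4$ and $\delta>0$, put

$$\Lambda g=\sigma\int_\delta^\infty(g-\mathsf m_hg)\,h^{-1-\sigma}dh.$$

This is a bounded operator on $L^2$ with multiplier

$$\mu(\xi)=\sigma\int_\delta^\infty\Big(1-\frac{\sin h\xi}{h\xi}\Big)h^{-1-\sigma}dh.$$

The expression in parentheses lies between $0$ and $\min\{2,h^2\xi^2\}$, and it is at least $1/2$ when $h|\xi|\ge2$. Hence

$$\tfrac14\min\{|\xi|,1/\delta\}^\sigma\le\mu(\xi)\le3|\xi|^\sigma. \tag{4.1}$$

**Lemma 4.1.** *There is a universal $c_2>0$ with the following property. Let $z=(u,w)$ be an admissible curve of complementary pairs, and let $R_t$ be the defect at $z(t)$. Then there is a function $\Psi$ such that*

$$|R_t(\Lambda z'(t))|\le\sigma\Psi(t)\quad\text{a.e.},\qquad \|\Psi\|\le c_2\big(\|\Lambda u'\|+\|\Lambda w'\|\big).$$

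*Proof.* By Lemma 2.1, $R_tz'(t)=0$ almost everywhere. Since $\mathsf m_hz'(t)=(z(t+h)-z(t-h))/(2h)$,

$$R_t(\Lambda z'(t))=-\frac\sigma2\int_{|h|>\delta}\operatorname{sgn}(h)\,R_t\big(z(t+h)-z(t)\big)\,d\nu(h). \tag{4.2}$$

Let $X_h,Y_h$ be the increments of $\sqrt U,\sqrt W$, and put

$$\Gamma_U=\int_{|h|>\delta}X_h^2\,d\nu,\qquad \Gamma_W=\int_{|h|>\delta}Y_h^2\,d\nu,\qquad D=\int_{|h|>\delta}\operatorname{sgn}(h)X_hY_h\,d\nu.$$

Inserting $\operatorname{sgn}(h)$ in the first integral cannot increase its norm, because $\operatorname{tr}(X_h^2X_k^2)\ge0$. The same holds for the second integral. The two matrices

$$\begin{pmatrix}\Gamma_U&\pm D\\ \pm D^T&\Gamma_W\end{pmatrix}$$

are positive semidefinite. Their scalar product is therefore nonnegative, which gives $2|D|^2\le|\Gamma_U|^2+|\Gamma_W|^2$.

In (2.4) the matrices $\Omega$ and $\Theta$ depend on $t$ but not on $h$. Thus (4.2) proves the pointwise bound with $\Psi=|\Gamma_U|+|\Gamma_W|$.

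To estimate $\Gamma_U$, let $\tilde U=\mathsf m_\delta U$ and $E=\sqrt U-\sqrt{\tilde U}$. If $\tilde X_h$ denotes the increment of $\sqrt{\tilde U}$, then

$$X_h(t)^2\preceq3\big[\tilde X_h(t)^2+E(t+h)^2+E(t)^2\big].$$

Theorem 3.1 and (2.1) give

$$\|\Gamma_U\|\le c\big(\|\tilde U\|_s+\delta^{-s}\|U-\tilde U\|\big).$$

The two terms in parentheses are the $L^2$ norms of $\widehat{U'}$ multiplied, respectively, by

$$|\xi|^\sigma\Big|\frac{\sin\delta\xi}{\delta\xi}\Big|\qquad\text{and}\qquad\frac{\delta^{-s}}{|\xi|}\Big(1-\frac{\sin\delta\xi}{\delta\xi}\Big).$$

Both factors are at most $2\min\{|\xi|,1/\delta\}^\sigma$. By (4.1), $\|\Gamma_U\|\le c\|\Lambda U'\|$. The same argument applies to $W$. ∎

Extend $\bar u$, $\bar w$, and $A$ to $\mathbb R$ by their values at the endpoints of $[0,1]$. We can now prove the main result.

**Theorem 4.2.** *There is a universal $c_0\in(0,1/4]$ such that, under (1.2), (A1), and (A2),*

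$$\|\bar u\|_s+\|\bar w\|_s\le M\qquad\text{for}\quad s=1+\frac{c_0}{\kappa}.$$

*The constant $M$ depends only on $\lambda,\kappa,K,L$. In particular, (1.3) holds.*

*Proof.* Take $c_0=\min\{1/4,1/(12c_2)\}$ and $\sigma=c_0/\kappa$. Normalize $f$ as in Lemma 2.2; this multiplies $K$ and $\bar w$ by $\lambda/\kappa$. Almost everywhere on $\mathbb R$,

$$\bar w'=A\bar u'+\beta,$$

where $\beta(t)=\nabla_tf(t,\bar u(t))$ on $[0,1]$ and $\beta=0$ elsewhere. Consequently,

$$e:=\Lambda\bar w'-A\Lambda\bar u'=\Lambda\beta+\sigma\int_\delta^\infty\big[A\,\mathsf m_h\bar u'-\mathsf m_h(A\bar u')\big]h^{-1-\sigma}dh.$$

The function $\beta$ is bounded and Lipschitz continuous on $[0,1]$. Integration by parts gives $|\hat\beta(\xi)|\le M\min\{1,|\xi|^{-1}\}$. By (4.1) and $\sigma\le1/4$, we get $\|\Lambda\beta\|\le M$.

Next, $\|A(t)-A(\tau)\|_{\rm op}\le M\min\{|t-\tau|,1\}$ and $\|\bar u'\|\le L$. The expression in square brackets therefore has $L^2$ norm at most $M\min\{h,1\}$. It follows that $\|e\|\le M$, uniformly in $\delta$.

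Apply (2.5) at almost every $t$ with $v=\Lambda\bar u'(t)$ and $r=\Lambda\bar w'(t)$. Put $S=\|\Lambda\bar u'\|+\|\Lambda\bar w'\|$, which is finite. Since $S\le\sqrt2\,\big\||\Lambda\bar u'|+|\Lambda\bar w'|\big\|$, Lemma 4.1 gives

$$\frac{S}{\sqrt2}\le6\kappa\sigma c_2S+3\kappa\|e\|\le\frac S2+M.$$

Hence $S\le M$. Let $\delta\downarrow0$ and use the lower bound in (4.1) to obtain the stated estimate.

Finally, the double integral in (1.3), taken over $\mathbb R^2$, equals $\|\bar u\|_s^2$ times a constant depending only on $\sigma$. ∎

The same argument gives a matrix version of the Bourdaud–Meyer inequality near $s=1$.

**Corollary 4.3.** *There are universal $\sigma_0,c>0$ such that, for every $p$, every admissible $Z:\mathbb R\to\mathbb S^p$, and $0<\sigma\le\sigma_0$,*

$$\|\operatorname{abs}Z\|_{1+\sigma}\le(1+c\sigma)\|Z\|_{1+\sigma}.$$

*Proof.* Apply Lemma 4.1 to the curve $(Z_+,Z_-)$. We have

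$$v+r=(2V-I)(v-r)+2R(v,r),\qquad \|2V-I\|_{\rm op}\le1.$$

Therefore $(1-2c_2\sigma)\|\Lambda(\operatorname{abs}Z)'\|\le(1+2c_2\sigma)\|\Lambda Z'\|$. As $\delta\downarrow0$, the multiplier $\mu$ increases to a positive multiple of $|\xi|^\sigma$. Monotone convergence completes the proof. ∎

*Remark* 4.4. Suppose in addition that every $A(t)$ is symmetric with eigenvalues in $[1/\lambda,\kappa/\lambda]$, as in strongly convex minimization. Then one may take $\sigma=c_0/\sqrt\kappa$ in Theorem 4.2.

To see this, rescale $f$ so that the eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Let $r=Av$ and $e=R(v,r)$. Since $V$ has spectrum in $[0,1]$, we have $\langle v-e,r-e\rangle\le0$. Hence

$$\frac{(|v|+|r|)^2}{4\sqrt\kappa}\le\langle v,r\rangle\le|e|\,(|v|+|r|).$$

Thus (2.5) holds with the coefficients $4\sqrt\kappa$ and $4\sqrt\kappa+1$, and the rest of the proof is unchanged.

## 5. Adaptive Euler–Newton continuation

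Given a complementary pair $(u,w)$ at time $t$, a *trial* on $[t,t+h]$ consists of the predictor and corrector of [7]:

$$\begin{cases}f(t,u)+h\nabla_tf(t,u)+\nabla_uf(t,u)(v-u)+N_C(v)\ni0,\\[2pt] w^++N_C(u^+)\ni0,\quad\text{where } w^+=f(t+h,v)+\nabla_uf(t+h,v)(u^+-v).\end{cases} \tag{5.1}$$

The pair $(u^+,w^+)$ is again complementary. To the trial we attach the indicator

$$\eta=\big|(\sqrt{U^+}-\sqrt U)^2\big|+\big|(\sqrt{W^+}-\sqrt W)^2\big|,$$

which uses only the two endpoint pairs.

For a tolerance $\varepsilon\in(0,1)$, let $h_0$ be the largest power of $1/2$ not exceeding $\sqrt\varepsilon$. Start from $(\bar u(0),\bar w(0))$ and the uniform partition with step $h_0$. Perform a trial on the leftmost interval not yet accepted.

- If $\eta\le\varepsilon$, accept the interval and continue from $(u^+,w^+)$.
- Otherwise, discard the trial and replace the interval by its two halves.

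The output $\tilde u$ is the piecewise linear interpolant of the accepted points. The method does not use the value of $\kappa$ or $s$.

We first restate the local estimates behind [7, Theorem 4.1] in a form suited to variable steps. Choose $r>0$ with $r\le\min\{a,b/2\}$, $2Kr^2\le b$, and $2\lambda Kr\le1$.

**Lemma 5.1.** *Let $t\in[0,1]$.*

(i) *If $u\in\mathbb B_r(\bar u(t))$, $|y|\le r$, and $y\in f(t,u)+N_C(u)$, then $|u-\bar u(t)|\le2\lambda|y|$.*

(ii) *Let $\ell$ be the linearization of $f$ at a point $(\tau,v)$ of the set in (A1), and suppose $d=|\tau-t|+|v-\bar u(t)|\le r$. Then $\ell(t,u)+N_C(u)\ni0$ has exactly one solution in $\mathbb B_r(\bar u(t))$, and this solution satisfies $|u-\bar u(t)|\le\lambda Kd^2$.*

*Proof.* In (i), Taylor's formula gives a point of $G_t(u)$ of norm at most $|y|+K|u-\bar u(t)|^2/2\le b$. Apply (A2) and use $2\lambda Kr\le1$.

In (ii), consider the affine function

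$$g(u)=\ell(t,u)-\bar w(t)-A(t)(u-\bar u(t)).$$

It has Lipschitz constant $Kd$, and $|g(\bar u(t))|\le Kd^2/2$. By the choice of $r$, the mapping $u\mapsto G_t^{-1}(-g(u))\cap\mathbb B_a(\bar u(t))$ sends $\mathbb B_r(\bar u(t))$ into itself and has Lipschitz constant $1/2$. Its fixed point satisfies the stated bound. ∎

The solutions in (5.1) are taken in $\mathbb B_r(\bar u(t+h))$. For small $\varepsilon$, the estimates below show that they are the solutions nearest to $u$.

**Theorem 5.2.** *Assume (1.2), (A1), and (A2), and let $s=1+c_0/\kappa$. There are positive $\varepsilon_0$ and $M$, depending only on $a,b,\lambda,\kappa,K,L$, such that for $0<\varepsilon\le\varepsilon_0$ the method is well defined, performs at most $M\varepsilon^{-1/s}$ trials, and satisfies*

$$\max_{0\le t\le1}|\tilde u(t)-\bar u(t)|\le M\varepsilon.$$

*Proof.* We take $\varepsilon_0$ as small as the following estimates require.

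*Step 1: the nodes.* Suppose a trial starts with $|u-\bar u(t)|\le\varepsilon$. Since $h\le\sqrt\varepsilon$, Lemma 5.1(ii) gives first $|v-\bar u(t+h)|\le M\varepsilon$ and then $|u^+-\bar u(t+h)|\le M\varepsilon^2$. Also $|w^+-f(t+h,u^+)|\le K|u^+-v|^2/2$. Hence

$$|u^+-\bar u(t+h)|+|w^+-\bar w(t+h)|\le M\varepsilon^2\le\varepsilon. \tag{5.2}$$

By induction, every trial is well defined and satisfies (5.2).

*Step 2: an accepted interval.* Let $\tilde u,\tilde w$ be the linear interpolants at a time $t_*=t+\tau h$, $0\le\tau\le1$. Let $X,Y$ be the increments of the square roots over the interval, and put

$$P_\tau=\sqrt U+\tau X,\qquad Q_\tau=\sqrt W+\tau Y.$$

The product $P_\tau Q_\tau$ is quadratic in $\tau$ and vanishes at $0$ and $1$. It therefore equals $-\tau(1-\tau)XY$.

Define $U^*=(P_\tau^2-Q_\tau^2)_+$ and $W^*=(P_\tau^2-Q_\tau^2)_-$. Then $P_\tau^2-U^*=Q_\tau^2-W^*$, and

$$|P_\tau^2-U^*|^2=\operatorname{tr}\big[(P_\tau^2-U^*)(Q_\tau^2-W^*)\big]\le|P_\tau Q_\tau|^2\le\frac{|X^2|\,|Y^2|}{16}.$$

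Together with (2.3), this shows that there is a complementary pair $(u^*,w^*)$ with

$$|u^*-\tilde u|\le\eta\le\varepsilon,\qquad |w^*-\tilde w|\le\varepsilon.$$

Both $h$ and $|u^+-u|$ are at most $M\sqrt\varepsilon$. By (A1) and (5.2), $|f(t_*,\tilde u)-\tilde w|\le M\varepsilon$. Thus $y=f(t_*,u^*)-w^*$ belongs to $f(t_*,u^*)+N_C(u^*)$ and has norm at most $M\varepsilon$. Since $|u^*-\bar u(t_*)|\le M\sqrt\varepsilon\le r$, Lemma 5.1(i) gives $|\tilde u-\bar u(t_*)|\le M\varepsilon$.

*Step 3: the number of trials.* Let $\bar P=\sqrt{\bar U}$ and $\bar Q=\sqrt{\bar W}$. For an interval $I$ put

$$\mathcal E_I=\iint_{I\times I}\frac{|\bar P(t)-\bar P(\tau)|_4^4+|\bar Q(t)-\bar Q(\tau)|_4^4}{|t-\tau|^{1+2s}}\,dt\,d\tau.$$

By (3.2) and Theorem 4.2, the sum of $\mathcal E_I$ over nonoverlapping intervals is at most $M$.

Let $I$ have length $h$. Fix one of its endpoints, and let $I_j\subset I$ be the interval of length $2^{-j}h$ containing that endpoint. By Jensen's inequality, the means of $\bar P$ over $I_j$ and $I_{j+1}$ differ in the norm $|\cdot|_4$ by at most $(2|I_j|^{2s-1}\mathcal E_I)^{1/4}$.

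Summing over $j$ at both endpoints, we find that the increment of $\bar P$ over $I$ has $|\cdot|_4$ norm at most $c(h^{2s-1}\mathcal E_I)^{1/4}$. The same holds for $\bar Q$. By (2.1) and (5.2), the trial on $I$ satisfies

$$\eta\le c\,(h^{2s-1}\mathcal E_I)^{1/2}+M\varepsilon^2.$$

A rejection therefore implies $\varepsilon^2\le c\,h^{2s-1}\mathcal E_I$.

We now count as Birman and Solomyak do in [3]. Each dyadic interval is tried at most once, so the number of rejections is at most

$$\sum_{k\ge0}\min\big\{2^k,\ M\varepsilon^{-2}2^{-k(2s-1)}\big\}\le M\varepsilon^{-1/s}.$$

The last inequality follows by splitting the sum at $2^k=\varepsilon^{-1/s}$. The number of trials is $1/h_0$ plus twice the number of rejections. Since $1/h_0\le2\varepsilon^{-1/2}$, the proof is complete. ∎

## 6. Limits of the estimates

We first show that the gain in Theorems 4.2 and 5.2 has the correct order in $\kappa$. Affine complementarity problems suffice for this.

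**Theorem 6.1.** *There is a universal $c_1\ge1$ such that, for every $\kappa\ge4c_1$, there is $\gamma>0$ with the following property. For every $N\ge1$ there exist $n$, an orthogonal $n\times n$ matrix $A$ with $\langle Av,v\rangle\ge|v|^2/\kappa$ for all $v$, and vectors $q_0,q_1$ of norm at most $1$, such that the solution of*

$$Au+q_0+tq_1+N_{\mathbb R^n_+}(u)\ni0$$

*satisfies, for every subspace $E$ of dimension at most $N$,*

$$\Big(\int_0^1\operatorname{dist}(\bar u(t),E)^2dt\Big)^{1/2}\ge\gamma N^{-1-c_1/\kappa}. \tag{6.1}$$

These problems have condition number $\kappa$. They satisfy (A1) and (A2) with $\lambda=L=a=\kappa$, $b=1$, and $K=2$.

A piecewise polynomial curve of fixed degree with $N$ pieces spans a space of dimension $O(N)$. Hence no method with such an output has dimension-free order greater than $1+c_1/\kappa$, whatever its knots. Also, a bound of the form (1.3) gives $L^2$ error $O(N^{-1-\sigma})$ for linear interpolation on a uniform grid. So (1.3) cannot hold uniformly in the dimension with $\sigma>c_1/\kappa$.

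*Proof.* Here $\operatorname{abs}$ is the pointwise absolute value, and $\gamma$ denotes positive constants depending only on $\kappa$.

*Step 1: a scalar profile.* Fix a nonzero $\psi\ge0$ in $C_c^\infty(1,2)$. Put $\check\psi(t)=\psi(-t)$ and $y=\psi-\check\psi$, so that $\operatorname{abs}y=\psi+\check\psi$.

For functions with disjoint supports, the scalar product associated with $\|\cdot\|_s$ is given by the kernel of the fractional Laplacian [14, Theorem 2]:

$$\langle\psi,\check\psi\rangle_s=k_s\sin(\pi\sigma)\iint\frac{\psi(t)\psi(\tau)}{(t+\tau)^{1+2s}}\,dt\,d\tau,$$

where $k_s$ is positive and continuous on $[1,5/4]$. Thus there is $c_1\ge1$ such that $\langle\psi,\check\psi\rangle_s>(\sigma/c_1)\|\psi\|_s^2$ for $0<\sigma\le1/4$. Take $\sigma=c_1/\kappa$. Then

$$\|y\|_s<\rho\,\|\operatorname{abs}y\|_s,\qquad\text{where}\quad \rho=\sqrt{\frac{\kappa-1}{\kappa+1}}. \tag{6.2}$$

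*Step 2: translates and dilates.* Let $\mathcal H=L^2((\ell_0,\infty)\times\mathbb R)$, with $\ell_0>0$ to be chosen. For real $g\in C_c^\infty(\mathbb R)$, define a continuous curve in $\mathcal H$ by

$$\Phi_g(t)(\ell,x)=\ell^{-s}g(\ell(t-x)).$$

For a finite real measure $\vartheta$ on $[0,1]$, Plancherel's theorem in $x$ gives

$$\Big|\int\Phi_g\,d\vartheta\Big|_{\mathcal H}^2=2\pi\int\frac{|\hat\vartheta(\xi)|^2}{|\xi|^{1+2s}}\,J_g\Big(\frac{|\xi|}{\ell_0}\Big)d\xi,\qquad J_g(z)=\int_0^z\zeta^{2s}|\hat g(\zeta)|^2d\zeta. \tag{6.3}$$

Suppose that $\vartheta$ annihilates affine functions. Then $\mathcal I=\int|\hat\vartheta|^2|\xi|^{-1-2s}d\xi$ is finite. Let $\chi$ be a fixed smooth cutoff equal to $1$ on $[0,1]$. For $|\xi|\le1$, the function

$$\chi(t)(e^{-it\xi}-1+it\xi)$$

has $H^2$ norm at most $c\xi^2$, and its integral against $\vartheta$ is $\sqrt{2\pi}\,\hat\vartheta(\xi)$. Parseval's identity and Cauchy–Schwarz give $|\hat\vartheta(\xi)|^2\le c\xi^4\mathcal I$. Hence, for $\delta\le1$, the frequencies $|\xi|\le\delta$ contribute at most $c\delta\,\mathcal I$ to $\mathcal I$.

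By (6.2), we can choose $z$ large and then $\ell_0\le1/z$ small so that

$$\rho^2J_{\operatorname{abs}y}(z)\,(1-cz\ell_0)\ge J_y(\infty).$$

Then (6.3) gives, for all such $\vartheta$,

$$\Big|\int\Phi_y\,d\vartheta\Big|_{\mathcal H}\le\rho\,\Big|\int\operatorname{abs}\Phi_y\,d\vartheta\Big|_{\mathcal H}.$$

There is therefore a linear operator $T_0$ on $\mathcal H$, of norm at most $\rho$, that sends each integral on the right to the corresponding integral on the left. Taking $\vartheta=\delta_t-(1-t)\delta_0-t\delta_1$, we see that $\Phi_y-T_0\operatorname{abs}\Phi_y$ is affine on $[0,1]$.

On $\mathcal H\oplus\mathcal H$ define

$$T(g,g)=(T_0g,-T_0g),\qquad T(g,-g)=-(T_0^*g,T_0^*g).$$

This operator is skew-adjoint and has norm at most $\rho$. The curve $Z=(\Phi_y,-\Phi_y)$ satisfies

$$Z(t)=T\operatorname{abs}Z(t)+d_0+td_1 \tag{6.4}$$

for some vectors $d_0,d_1$. Its positive part is $Z_+=(\Phi_\psi,\Phi_{\check\psi})$.

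*Step 3: distance from subspaces.* For $\varphi\in L^2(0,1)$, extended by zero, put $\mathcal Y\varphi=\int_0^1\varphi Z_+\,dt$. Since $\hat\psi(0)\ne0$, (6.3) gives

$$|\mathcal Y\varphi|^2\ge\gamma\int|\hat\varphi(\xi)|^2(1+|\xi|)^{-1-2s}d\xi.$$

On the span of $\sin k\pi t$, $1\le k\le2N$, we have $\|\varphi'\|\le2\pi N\|\varphi\|$. At least three quarters of $\|\hat\varphi\|^2$ then comes from $|\xi|\le4\pi N$. Hence $|\mathcal Y\varphi|^2\ge\gamma N^{-1-2s}\|\varphi\|^2$ on this span.

If $\dim E\le N$, the span contains orthonormal functions $\varphi_1,\dots,\varphi_N$ with $\mathcal Y\varphi_k\perp E$. Bessel's inequality yields

$$\int_0^1\operatorname{dist}(Z_+(t),E)^2dt\ge\sum_{k=1}^N|\mathcal Y\varphi_k|^2\ge\gamma N^{-2s}. \tag{6.5}$$

*Step 4: passage to finite dimension.* Regard $\mathcal H\oplus\mathcal H$ as one $L^2$ space, and let $\delta>0$. The set $Z([0,1])$ is compact. Hence there are finitely many disjoint sets of finite positive measure such that the orthogonal projection $\Pi_n$ onto the span of their indicators satisfies $|\Pi_nZ(t)-Z(t)|\le\delta$ on $[0,1]$. The normalized indicators identify this span with $\mathbb R^n$, preserving norm and order.

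Let $T_n$ be the compression of $T$ to this span. By the contraction principle, the equation

$$z(t)=T_n\operatorname{abs}z(t)+\Pi_n(d_0+td_1)$$

has a unique solution. Comparison with (6.4) gives $|z(t)-Z(t)|\le\delta/(1-\rho)$. For small $\delta$, the curve $\bar u=z_+$ therefore satisfies (6.5) with $\gamma/4$ in place of $\gamma$.

With $\bar w=z_-$, the equation reads $\bar w=A\bar u+q_0+tq_1$, where

$$A=(I+T_n)^{-1}(I-T_n),\qquad q_i=-(I+T_n)^{-1}\Pi_nd_i.$$

Since $T_n$ is skew-adjoint, $A$ is orthogonal and $|q_i|\le|d_i|$. For $v=(I+T_n)x\ne0$,

$$\frac{\langle Av,v\rangle}{|v|^2}=\frac{|x|^2-|T_nx|^2}{|x|^2+|T_nx|^2}\ge\frac{1-\rho^2}{1+\rho^2}=\frac1\kappa.$$

Finally, divide $q_0$, $q_1$, and $\bar u$ by $\max\{1,|d_0|,|d_1|\}$, which does not depend on $N$. ∎

The last example shows that some restriction on $C$ is necessary. It is in the spirit of Shapiro's planar example of a projection without directional derivatives [20].

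*Example* 6.2. Let $\theta:\mathbb R\to[1/3,1/2]$ be any measurable function. Put $x(t)=\int_0^t\theta$, and let $t(\cdot)$ be the inverse function. Define

$$\psi(x)=\frac12+\int_0^x(t(y)-y)\,dy.$$

On $[0,1/2]$ we have $\psi\ge1/2$ and $0\le\psi'\le1$, and $\psi''\ge1$ almost everywhere. Thus $2\psi\psi''\ge(\psi')^2$, so $\sqrt{2\psi}$ is convex there. The set

$$C=\big\{(x,y)\ \big|\ 0\le x\le\tfrac12,\ y\ge\sqrt{2\psi(x)}\big\}$$

is therefore closed and convex.

Take $f(t,u)=u-(t,0)$. Conditions (A1) and (A2) hold with $\lambda=\kappa=1$, and $\bar u(t)$ is the projection of $(t,0)$ onto $C$. Its first coordinate minimizes $(x-t)^2/2+\psi(x)$ over $[0,1/2]$, so it equals $x(t)$. Hence the first coordinate of $\bar u'$ is the prescribed function $\theta$. For

$$\theta(t)=\frac5{12}+\frac1{24}\sum_{k\ge1}\frac{\cos(2^k\pi t)}{k^2},$$

the integral in (1.3) is infinite for every $\sigma>0$, since $\sum_k2^{2k\sigma}k^{-4}=\infty$. For general convex sets, then, the Lipschitz continuity established in [7] admits no improvement of the form (1.3).
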